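\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\w}{\widehat}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\title{Exact minimax rates of binary classification for time-inhomogeneous SDE paths
under initial and terminal conditions on the coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine minimax rates for the binary classification of paths of a $d$-dimensional
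SDE whose class-dependent drift and common diffusion coefficient depend on both time and
space. The coefficients are unknown, bounded and parabolically H\"older of order
$\beta\ge1$, the diffusion is uniformly elliptic, and $N$ labelled paths are observed with
time step at most $N^{-2}$. Put $\eps_N=N^{-\beta/(2\beta+d+2)}$ and let the radius of the
H\"older class be large enough. If the Taylor polynomials of the coefficients at the
starting point are prescribed, the rate is $\eps_N^2$ when an explicit polynomial one-form
is not closed, and $\eps_N$ when it is closed. In particular, distinct drifts at the
starting point do not suffice for a fast rate. If instead the two drifts cross in
codimension $\kappa$ at the final time, in a quantitative sense, the rate is $\eps_N$,
$\eps_N^{3/2}$, $\eps_N^2\log N$ or $\eps_N^2$ for $\kappa=0,1,2,3$ respectively (with
$d\ge2$ when $\kappa=2$). One plug-in classifier, which uses $\beta$ and the radius,
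attains all these rates. The lower bounds come from a local bound which shows that the
low-noise condition is necessary for fast rates near any given model in the interior of
the class.
\end{abstract}

\section{Introduction}

We consider a random pair $(X,Y)$, where $Y\in\{0,1\}$ is a label and $X$ is a diffusion
path whose drift $b_Y(t,x)$ depends on the label. A classifier is built from $N$
independent copies of this pair and is judged by its excess risk over the Bayes rule. If
the drifts can be estimated with accuracy $\eps_N$, a plug-in classifier has excess risk
at most of order $\eps_N$. One expects the fast rate $\eps_N^2$ when the regression
function $\Phi(X)=\P(Y=1\mid X)$ rarely comes close to $1/2$. In a diffusion model this
low-noise property is decided by the coefficients. We ask which conditions on the
coefficients produce a fast rate when they depend on both time and space.

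\subsection{Background and related works}

The low-noise condition $\P(0<|\Phi(X)-1/2|\le\eps)=O(\eps^\alpha)$ goes back to Mammen and
Tsybakov \cite{MT}. Audibert and Tsybakov \cite{AT} showed that it speeds up plug-in rules.
For diffusion paths, Cadre \cite{Ca} obtained slow upper bounds by empirical risk
minimization. Plug-in rules for time-homogeneous diffusions are studied in
\cite{DDM,DDET,EM1}, and in several dimensions in \cite{ZFL}.

Fast rates have been studied in three settings. Gadat, Gerchinovitz and Marteau \cite{GGM}
treat drifts that depend on time only, and their bounds match up to logarithms.
Ella-Mintsa \cite{EM2}, following \cite{DE}, treats scalar, compactly supported drifts that
depend on space only, with unit diffusion coefficient. Under the assumption that the two
drifts differ at the starting point, which is presented as an analogue of H\"ormander's
condition, that paper gives the rate $\log^4(N)N^{-2\beta/(2\beta+1)}$. Meng and Rei\ss\
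\cite{MR} treat scalar drifts of the form $b_i(t)x$. The log-likelihood ratio is then a
Gaussian quadratic form, and they obtain quadratic upper bounds, up to logarithms, under
sign and separation conditions. They also give an example, with discontinuous
coefficients, whose margin probability is at least of order $\eps\log(1/\eps)$.

Our starting point is the conclusion of \cite{EM2}. It asks for a theory that covers
non-compactly supported drifts, an unknown diffusion coefficient and time-inhomogeneous
equations, and it suggests nearest neighbour estimators. We treat the three extensions
together, for bounded coefficients and in every dimension. We know of no earlier fast
rate for drifts that depend nonparametrically on both time and space. No result of
\cite{EM2} is used below.

On the probabilistic side, H\"ormander's theorem gives smooth densities for smooth
coefficients \cite{Nu}. Geng and Wang \cite{GW} relate the existence of a density for a
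stochastic line integral to the exterior derivative of the integrated form. H\"ormander
conditions of order one under weaker hypotheses appear in \cite{BC,Ro}. The exterior
derivative that we use is the difference of the reciprocal characteristics of the two
classes, which determine their bridges \cite{Cl}. We borrow two techniques. The first is
to factor a characteristic function along a skeleton of the path, as in local limit
theorems for Markov chains \cite{DS}. The second is to freeze the volatility just before
the final time. It is due to Fournier and Printems \cite{FP} and was developed in
\cite{DR,Ro}.

\subsection{Main contributions}

The coefficients are bounded and parabolically H\"older of order $\beta\ge1$, the diffusion
is uniformly elliptic, and the time step is at most $N^{-2}$. The matching lower bounds
require the radius $R$ of the class to be large enough. Put
$\eps_N=N^{-\beta/(2\beta+d+2)}$.

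\begin{enumerate}
\item \emph{A necessary and sufficient condition at the starting point}
(Theorem~\ref{thm:start}). Prescribe the Taylor polynomials $J$ of the coefficients at the
starting point. They define a polynomial one-form $A_J$ on space-time. The minimax rate is
$\eps_N^2$ if $dA_J\ne0$, and $\eps_N$ if $dA_J=0$. The second case includes drifts that
differ at the starting point. It includes every $J$ when $d=1$ and $\beta\le2$.

\item \emph{Four rates decided at the final time} (Theorem~\ref{thm:end}). Suppose that
the drifts cross in codimension $\kappa$ at the final time, in the sense of
Assumption~\ref{ass:end}. The minimax rates are
\[
\begin{array}{c|cccc}
\kappa&0&1&2\ \ (d\ge2)&3\\ \hline
\text{rate}&\eps_N&\eps_N^{3/2}&\eps_N^2\log N&\eps_N^2
\end{array}
\]
Upper and lower bounds agree up to constants, so the logarithm for $\kappa=2$ cannot be
removed.

\item \emph{Necessity of the low-noise condition} (Theorem~\ref{thm:lower}). Take any model
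of the class for which $b_1$ has radius at most $R/2$, and let $L$ be its posterior
log-odds. The local minimax risk at this model is at least $c\eps_N\P(|L|\le c\eps_N)$, up
to a term smaller than every power of $1/N$.
\end{enumerate}

The upper bounds rest on two probabilistic estimates. Proposition~\ref{prop:start} is a
H\"ormander theorem of arbitrary order for $L$, under finite H\"older smoothness.
Proposition~\ref{prop:end} is a small-ball inequality for It\^o processes whose volatility
is H\"older continuous and may vanish.

\subsection{Outline of the paper}

Section~\ref{sec:setting} describes the model, the classifier and the two low-noise
estimates. Section~\ref{sec:main} states the main results and Section~\ref{sec:concl}
discusses their scope. The theorems are proved in Section~\ref{sec:proofs}, and the two
propositions in the appendix.

\section{Statistical setting}\label{sec:setting}

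We normalize the time horizon to $1$ and the starting point to $0$. The feature solves
\begin{equation}\label{eq:model}
dX_t=b_Y(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0\in\R^d,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion independent of $Y$ and $\P(Y=i)=p_i$. The
whole parameter $\mathbf f=(b_0,b_1,\sigma,p_0,p_1)$ is unknown.

\subsection{Notations and definitions}

The learning sample $\mathcal Z^N$ consists of independent copies $(X^j,Y_j)$, $j\le N$,
of the test pair $(X,Y)$. All paths are observed at the times $t_k=k/n$, where $n\ge N^2$.
For a classifier $\w g$ and a set $\mathbf F$ of parameters, put
\[
\mathcal E_{\mathbf f}(\w g)=\P(\w g(X)\ne Y)-\P(g^*(X)\ne Y),\qquad
\mathcal M_N(\mathbf F)=\inf_{\w g}\sup_{\mathbf f\in\mathbf F}\mathcal E_{\mathbf f}(\w g).
\]
Here $\P$ integrates over the sample and the test pair, and $g^*$ is the Bayes rule based
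on the whole path. Our lower bounds hold even if all paths are observed continuously. We
use the following notation.
\begin{itemize}
\item $\P_i=\P(\cdot\mid Y=i)$, and $\F_t$ is generated by $\mathcal Z^N$, $Y$ and
$(X_s)_{s\le t}$.
\item $\|\cdot\|_\nu$ is the $L^\nu$ norm of a random variable, $\mu$ is Lebesgue measure,
and $e_1$ is the first basis vector. The symbol $|\cdot|$ denotes the Euclidean norm of a
vector, of a matrix, or of the coefficients of a polynomial differential form.
\item The variables $x_j$ and their differentials have \emph{weight} $1$, while $t$ and
$dt$ have weight $2$. Weights add under multiplication. We put $\|(t,x)\|=|t|^{1/2}+|x|$.
\item $m$ is the largest integer strictly smaller than $\beta$, and
$h_N=N^{-1/(2\beta+d+2)}$, so that $\eps_N=h_N^\beta$.
\item Positive constants $c,C$ may change from line to line. They depend only on
$\beta,d,R$, unless a statement says otherwise. All bounds involving $N$ hold for $N$
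larger than such a constant, uniformly in $n\ge N^2$.
\end{itemize}

\subsection{Assumptions}

A function $f$ on $[0,1]\times\R^d$ belongs to the parabolic H\"older class
$\Sigma(\beta,R)$ if, for each point $z$, there is a polynomial $T_zf$ of weight at most
$m$, with coefficients bounded by $R$, such that
\[
|f(z+z')-T_zf(z')|\le R\|z'\|^\beta\qquad\text{whenever }z+z'\in[0,1]\times\R^d .
\]
For $\beta\ge1$ such functions are bounded by $R$ and Lipschitz for $\|\cdot\|$. Comparing
two Taylor polynomials on a small half-cylinder shows that the coefficients of $T_zf$ are
uniformly H\"older continuous in $z$. Products, and inverses of uniformly positive matrices,
stay in $\Sigma(\beta,C)$, and their Taylor polynomials obey the usual rules.

\begin{assumption}\label{ass:reg}
We have $\beta\ge1$, $R\ge2$ and $b_0,b_1,\sigma\in\Sigma(\beta,R)$. The matrix $\sigma$ is
symmetric with eigenvalues at least $1/R$, and $p_0,p_1\ge1/R$.
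\end{assumption}

Let $\mathbf F(\beta,R)$ be the set of these parameters. Under $\P_i$, equation
\eqref{eq:model} has a unique strong solution with a transition density $\Gamma_i$. By
\cite[Theorem 1.2]{MPZ}, applied to a bounded drift, we have for $u=t-s>0$
\begin{equation}\label{eq:heat}
c\,u^{-\frac d2}e^{-C\frac{|x-y|^2}u}\le\Gamma_i(s,x;t,y)\le Cu^{-\frac d2}e^{-c\frac{|x-y|^2}u},
\qquad|\nabla_x\Gamma_i|\le Cu^{-\frac{d+1}2}e^{-c\frac{|x-y|^2}u}.
\end{equation}
We also use the standard bounds $\E[|X_t-X_s|^\nu\mid\F_s]\le C_\nu(t-s)^{\nu/2}$ and
$\P(\sup_{s\le t}|X_s|>y)\le Ce^{-cy^2/t}$.

Put $a=\sigma^2$, $\theta=a^{-1}(b_1-b_0)$ and $v_t=(\sigma\theta)(t,X_t)$. With all
coefficients evaluated along the path, define
\begin{equation}\label{eq:L}
L_t=\log\frac{p_1}{p_0}+\int_0^t\theta\cdot dX-\frac12\int_0^t\theta\cdot(b_0+b_1)\,ds,
\quad\text{so that}\quad dL_t=v_t\cdot dW_t+(Y-\tfrac12)|v_t|^2dt .
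\end{equation}
Write $L=L_1$. Girsanov's theorem gives $\Phi(X)=e^L/(1+e^L)$ and $g^*(X)=\one_{L\ge0}$.

For smooth coefficients, $L-L_0$ is the Stratonovich integral along $(t,X_t)$ of the form
$\theta\cdot dx-\frac12\{\theta\cdot(b_0+b_1)+\tr(a\nabla\theta)\}dt$. Its Taylor expansion
at $z$ up to weight $m+1$ makes sense under Assumption~\ref{ass:reg} alone:
\begin{equation}\label{eq:A}
A_z=T_z\theta\cdot dx-\frac12\Big[T_z\theta\cdot(T_zb_0+T_zb_1)+\tr(T_za\,\nabla T_z\theta)\Big]_{<m}dt .
\end{equation}
Here $[\,\cdot\,]_{<m}$ keeps the monomials of weight less than $m$.

A \emph{jet} is a triple $J=(\bar b_0,\bar b_1,\bar\sigma)$ of polynomials of weight at most
$m$, with $\bar\sigma$ symmetric and $\bar\sigma(0)$ positive definite. The jet of
$\mathbf f$ is $(T_0b_0,T_0b_1,T_0\sigma)$. It determines the form \eqref{eq:A} at
$z=(0,0)$, which we denote by $A_J$. The next two assumptions are alternatives to each
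other.

\begin{assumption}[Initial condition, with constant $\lambda>0$]\label{ass:start}
The jet $J$ of $\mathbf f$ satisfies $|dA_J|\ge\lambda$.
\end{assumption}

For $\beta=1$ every $A_J$ is closed. For $1<\beta\le2$, $dA_J\ne0$ means that the matrix
$\nabla\theta(0,0)$ is not symmetric, which requires $d\ge2$. For $d=1$ and $\sigma=1$,
$dA_J\neq0$ means that the quantities
\[
\partial_tb_i+b_i\,\partial_xb_i+\tfrac12\partial_x^2b_i,\qquad i=0,1,
\]
have different expansions at the origin up to weight $m-2$. For linear drifts $b_i(t)x$,
the difference of these quantities is $\psi(t)x$, where $\psi$ is the function that governs
the spectral analysis in \cite{MR}.

\begin{assumption}[Terminal condition, with codimension $\kappa\in\{0,1,2,3\}$]\label{ass:end}
For every ball $B\subset\R^d$ of radius $r\le1$ and every $y>0$,
\[
\mu\{x\in B:|b_1(1,x)-b_0(1,x)|\le y\}\le R\,(y/r)^\kappa\mu(B).
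\]
\end{assumption}

For $\kappa=0$ this is no restriction. For large $R$ it holds if
$|b_1-b_0|(1,x)\ge c\min\{1,\operatorname{dist}(x,S)\}$, where $S$ is a compact or periodic
smooth submanifold of codimension $\kappa$. It holds with $\kappa=3$, in any dimension, if
$|b_1-b_0|(1,\cdot)\ge R^{-1/3}$.

We write $\mathbf F_J$ for the parameters in $\mathbf F(\beta,R)$ with jet $J$, and
$\mathbf F_\kappa$ for those that satisfy Assumption~\ref{ass:end}.

\subsection{Classification procedure}

Let $\w p_1$ be the empirical frequency of label $1$, clipped to $[1/R,1-1/R]$, and let
$\w p_0=1-\w p_1$. The diffusion matrix is estimated from the test path itself. With
$\Delta_kX=X_{t_{k+1}}-X_{t_k}$, put $\w a_k=I$ for $k<N$. For $k\ge N$, let $\w a_k$ be
the matrix
\[
\frac nN\sum_{l=k-N}^{k-1}\Delta_lX\,\Delta_lX^\top
\]
with its eigenvalues clipped to $[R^{-2},R^2]$. Let $\w b_{i,k}$ be the estimator of
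$b_i(t_k,X_{t_k})$ defined in Section~\ref{sec:est}. The classifier is
$\w g(X)=\one_{\w L\ge0}$, where
\begin{equation}\label{eq:Lhat}
\w L=\log\frac{\w p_1}{\w p_0}+\sum_{k=0}^{n-1}(\w b_{1,k}-\w b_{0,k})^\top\,\w a_k^{-1}
\Big(\Delta_kX-\frac{\w b_{0,k}+\w b_{1,k}}{2n}\Big).
\end{equation}
It uses $\beta$ and $R$, but not $J$, $\lambda$ or $\kappa$.

\subsection{Low-noise conditions}

Since $|2\Phi(X)-1|=\tanh(|L|/2)$, low-noise conditions are small-ball estimates for $L$.
To avoid logarithmic losses we need them in conditional form. The first estimate takes its
randomness from the beginning of the path.

\begin{prop}\label{prop:start}
Grant Assumptions~\ref{ass:reg} and \ref{ass:start}, and put
$r_\xi=(2/(\lambda|\xi|))^{1/(m+1)}$. There are $c,C$, depending also on $\lambda$, such
that for $|\xi|\ge C$ and $r_\xi\le\tau\le4r_\xi$,
\[
\E\Big|\E\big[e^{\ii\xi L}\bigm|Y,(X_t)_{t\notin(\tau,2\tau)}\big]\Big|
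\le C\exp\big(-c|\xi|^{1/(m+1)}\big).
\]
In particular, $L$ has a $C^\infty$ density bounded by a constant.
\end{prop}

The second estimate takes its randomness from the end of the path. It needs no Markov
property, and it applies to \eqref{eq:L}.

\begin{prop}\label{prop:end}
On a filtered probability space with a Brownian motion $W$, let
$dL_t=v_t\cdot dW_t+u_t\,dt$ be an It\^o process. Suppose that $|u_t|\le K$ and
$\E[|v_t-v_s|^6\mid\F_s]\le K^6(t-s)^3$ for $s\le t\le1$. Let $0<r\le1$, $t=1-r^2$ and
$G_r=(1+|v_t|/r)^{-1/2}$. Then, with $C=C(K)$, for all $z\in\R$ and $\eps>0$,
\[
\P(|L_1-z|\le\eps\mid\F_t)\le C\,\frac{\eps\,G_r}{r^2}
+C\,\one_{\eps<r^2}\,\E\Big[\frac{\eps}{\eps+|v_1|^2}\Bigm|\F_t\Big].
\]
\end{prop}

\section{Main results}\label{sec:main}

\subsection{Nonparametric estimation of the drift coefficients}\label{sec:est}

We fit a local polynomial to the training paths that pass near the test path. Let
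$\mathcal H=\{2^jn^{-1/2}:j\in\mathbb N\}\cap[h_N,1/2]$. Fix $i$, $k$ and $h\in\mathcal H$.
Put $s=t_k$ if $t_k\le1/2$, and $s=t_k-h^2$ otherwise. The \emph{neighbours} are the
indices $j$ with $Y_j=i$ and $|X_s^j-X_s|\le h$. Let $M$ be their number, and call $h$
\emph{admissible} if $M\ge h^{-2\beta-2}$.

Let $\pi(t,x)$ be the column of all monomials of weight at most $m$ in the variables
$((t-s)/h^2,(x-X_s)/h)$. For admissible $h$, sum over the neighbours $j$ and the times
$t_l\in[s,s+h^2)$ to form
\[
\mathsf G=\frac1{Mnh^2}\sum_{j,l}(\pi\pi^\top)(t_l,X^j_{t_l}),\qquad
\mathsf S=\frac1{Mh^2}\sum_{j,l}\pi(t_l,X^j_{t_l})\,(\Delta_lX^j)^\top .
\]
Let $\widetilde b_h$ be the projection of $\mathsf S^\top\mathsf G^{-1}\pi(t_k,X_{t_k})$ on
the ball of radius $R$, and $\widetilde b_h=0$ if $\mathsf G$ is singular. Finally, put
$\w b_{i,k}=\widetilde b_{\w h}$, where $\w h$ is the smallest admissible bandwidth, and
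$\w b_{i,k}=0$ if there is none.

The estimator uses only the past of the test path. For $t_k\le1/2$ it uses only $X_{t_k}$,
and for $t_k>1/2$ it uses only the path on $[1/4,t_k]$. Write $\w b_i(t)=\w b_{i,k}$ for
$t\in[t_k,t_{k+1})$.

\begin{theo}\label{thm:est}
Let $q=2+1/(2\beta)$. Under Assumption~\ref{ass:reg}, for $i=0,1$,
\[
\sup_{0\le t<1}\big\|\w b_i(t)-b_i(t,X_t)\big\|_q\le C\eps_N .
\]
\end{theo}

A uniform error bound is out of reach, because large parts of space-time are almost never
visited. One moment of order larger than $2$ turns out to be enough.

\subsection{Upper bounds on the excess risk of the plug-in classifier}

Put
\[
\omega_0(x)=1,\qquad\omega_1(x)=\sqrt x+x,\qquad\omega_2(x)=x\log(e+1/x),\qquad\omega_3(x)=x .
\]

\begin{theo}\label{thm:upper}
Let $\mathbf f\in\mathbf F(\beta,R)$ and let $\w g$ be defined by \eqref{eq:Lhat}.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:start}, $\mathcal E_{\mathbf f}(\w g)\le C\eps_N^2$,
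where $C$ depends also on $\lambda$.
\item[(b)] Under Assumption~\ref{ass:end},
$\mathcal E_{\mathbf f}(\w g)\le C\eps_N\,\omega_\kappa(\eps_N)$.
\end{itemize}
\end{theo}

\subsection{Lower bound on the excess risk}

Let $\mathbf V_N(\mathbf f)$ be the set of parameters in $\mathbf F(\beta,R)$ obtained from
$\mathbf f$ by adding to $b_1$ a function that is bounded by $\eps_N$ and vanishes for
$t\notin[1/3,2/3]$. These perturbations change neither the jet nor the terminal drifts.

\begin{theo}\label{thm:lower}
For every $\mathbf f\in\mathbf F(\beta,R)$ with $b_1\in\Sigma(\beta,R/2)$,
\[
\mathcal M_N(\mathbf V_N(\mathbf f))\ge c\,\eps_N\,\P(|L|\le c\,\eps_N)-\exp(-c\,h_N^{-2}),
\]
where $L$ and $\P$ are those of $\mathbf f$.
\end{theo}

Since $\eps_{N+1}/\eps_N\to1$, a local rate $O(\eps_N^{1+\alpha})$ forces
$\P(|\Phi(X)-1/2|\le\eps)=O(\eps^\alpha)$ for the model $\mathbf f$ itself.

\subsection{Minimax rates}

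\begin{theo}\label{thm:start}
Let $d\ge1$, $\beta\ge1$, and let $J$ be any jet. For $R\ge R_0(J,\beta,d)$, and with
constants that depend also on $J$,
\[
\mathcal M_N(\mathbf F_J)\asymp
\begin{cases}
N^{-2\beta/(2\beta+d+2)}&\text{if }dA_J\ne0,\\
N^{-\beta/(2\beta+d+2)}&\text{if }dA_J=0 .
\end{cases}
\]
\end{theo}

For example, take $d=1$, $\beta>2$, $\bar\sigma=1$ and $\bar b_0=0$. The jet with
$\bar b_1=1$ gives the slow rate, although the drifts differ at the starting point. The jet
with $\bar b_1=t$ gives the fast rate, although they agree there.

\begin{theo}\label{thm:end}
Let $d\ge1$, $\beta\ge1$ and $R\ge R_0(\beta,d)$. Then
\[
\mathcal M_N(\mathbf F_0)\asymp\eps_N,\qquad
\mathcal M_N(\mathbf F_1)\asymp\eps_N^{3/2},\qquad
\mathcal M_N(\mathbf F_3)\asymp\eps_N^2,
\]
and $\mathcal M_N(\mathbf F_2)\asymp\eps_N^2\log N$ if $d\ge2$. The rates are unchanged if
one also imposes $b_0=0$, $\sigma=I$, $p_0=p_1=1/2$ and $|b_1(0,0)|\ge1/R$.
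\end{theo}

In both theorems the rates are attained by $\w g$.

\section{Conclusion}\label{sec:concl}

For time-inhomogeneous diffusions, separation of the drifts at the starting point does not
give a fast rate. The obstruction is a pair of classes that are Doob transforms of each
other along a set of paths of positive probability. On that set $L$ is a function of the
endpoint, and its law can concentrate at a critical value of this function.
Assumption~\ref{ass:start} rules out such a set of paths. Assumption~\ref{ass:end} allows
it, but limits the size of the critical set.

Our classifier needs $\beta$ and $R$. We do not treat unbounded drifts, or other ratios
between smoothness in time and in space. The lower bounds use time-dependent perturbations,
so they do not apply to the smaller time-homogeneous class of \cite{EM2}.

\section{Proofs}\label{sec:proofs}

We abbreviate the Burkholder--Davis--Gundy inequality by BDG.

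\subsection{Proof of Theorem~\ref{thm:est}}

Fix $i$, $k$ and $h\in\mathcal H$, and write $b=b_i(t_k,X_{t_k})$.

\paragraph{Error at an admissible bandwidth.}
Condition on the test pair, on the labels, and on the training paths up to time $s$.
Admissibility of $h$ is then decided, and we assume that it holds. The $M$ neighbours
continue as independent diffusions of class $i$, started within distance $h$ of $X_s$.
Hence all conditional moments of $\pi(t_l,X^j_{t_l})$ are bounded.

For $t_l\ge s+h^2/2$, the density of $(X^j_{t_l}-X_s)/h$ is at least $c$ on the unit ball,
by \eqref{eq:heat}. So the conditional mean of $\mathsf G$ dominates $c$ times a Riemann
sum for the Gram matrix of the monomials on $[1/2,1]\times\{|x|\le1\}$. The mesh of this
sum is $1/(nh^2)\le1/N$. Thus the conditional mean of $\mathsf G$ dominates $2c_0I$ for a
constant $c_0>0$. The Marcinkiewicz--Zygmund inequality then shows, for every $\nu\ge2$,
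that the event $\{\lambda_{\min}(\mathsf G)<c_0\}$ has conditional probability at most
$C_\nu M^{-\nu/2}\le C_\nu h^{\nu\beta}$. On this event, $|\widetilde b_h-b|\le2R$.

Define the matrix $\Theta$ by $\Theta^\top\pi(t,x)=T_{(s,X_s)}b_i(t-s,x-X_s)$. Then
\[
\mathsf S-\mathsf G\Theta=\frac1{Mh^2}\sum_{j,l}\pi(t_l,X^j_{t_l})
\Big(\int_{t_l}^{t_{l+1}}\big[b_i(u,X^j_u)-\Theta^\top\pi(t_l,X^j_{t_l})\big]du
+\int_{t_l}^{t_{l+1}}\sigma\,dW^j\Big)^{\!\top}.
\]
In conditional $L^\nu$ norm, the Lebesgue integrals contribute at most
$C_\nu(h^\beta+n^{-1/2})$. By BDG, the stochastic integrals contribute at most
$C_\nu(Mh^2)^{-1/2}$. Both bounds are $O(h^\beta)$. When
$\lambda_{\min}(\mathsf G)\ge c_0$,
\[
|\widetilde b_h-b|\le C\,|\mathsf S-\mathsf G\Theta|\,|\pi(t_k,X_{t_k})|+R\,(h+|X_{t_k}-X_s|)^\beta .
\]
All moments of $|X_{t_k}-X_s|/h$ are bounded. Therefore
\begin{equation}\label{eq:adm}
\big\|(\widetilde b_h-b)\one_{h\text{ admissible}}\big\|_\nu\le C_\nu h^\beta\qquad\text{for every }\nu\ge2 .
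\end{equation}

\paragraph{Probability that a bandwidth is not admissible.}
Put $\varpi(x)=\P_i(|X_s-x|\le h)$. Given the test path, $M$ is binomial with parameters
$N$ and $p_i\varpi(X_s)$, so $\E[(M+1)^{-1}\mid X]\le1/(Np_i\varpi(X_s))$. We now use the
usual covering argument for nearest neighbours. The ball $\{|x|\le h/h_N\}$ is covered by
$Ch_N^{-d}$ cubes of diameter $h$. On each cube, $\varpi$ is at least the probability of the
cube. Hence $\E_i[\one_{|X_s|\le h/h_N}/\varpi(X_s)]\le Ch_N^{-d}$, and Markov's inequality
gives
\[
\P_i(h\text{ not admissible})\le\frac{Ch^{-2\beta-2}}{Nh_N^d}+\P_i(|X_s|>h/h_N)\le C(h_N/h)^{2\beta+2}.
\]
The likelihood ratio of the two classes has bounded moments of every order. By H\"older's
inequality, the same bound holds under $\P$ with exponent $2\beta+3/2$.

\paragraph{Conclusion.}
If $\w h=h$, then either $h<2h_N$ or $h/2$ is not admissible. The largest element of
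$\mathcal H$ exceeds $1/4$. H\"older's inequality and \eqref{eq:adm} with large $\nu$ give
\[
\E|\w b_{i,k}-b|^q\le C\sum_{h\in\mathcal H}h^{q\beta}(h_N/h)^{2\beta+1}+Ch_N^{2\beta+1}\le Ch_N^{q\beta},
\]
because $q\beta=2\beta+1/2$. Replacing $t_k$ by $t\in[t_k,t_{k+1})$ costs
$Cn^{-1/2}\le C\eps_N$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Decomposition of the error.}
Put $\w\theta=a(t,X_t)^{-1}(\w b_1(t)-\w b_0(t))$. For a Borel set
$\mathcal I\subset[0,1]$, put
\[
Z(\mathcal I)=\int_{\mathcal I}(\w\theta-\theta)\cdot dX
-\frac12\int_{\mathcal I}\big[\w\theta\cdot(\w b_0+\w b_1)-\theta\cdot(b_0+b_1)\big]dt .
\]
Both integrands are bounded by $C\sum_i|\w b_i-b_i|$. By BDG, Minkowski's inequality and
Theorem~\ref{thm:est},
\begin{equation}\label{eq:Z}
\|Z(\mathcal I)\|_q\le C\mu(\mathcal I)^{1/2}\eps_N .
\end{equation}

Write $\w L-L=Z([0,1])+\rho$. The remainder $\rho$ comes from replacing $a$ and $p_i$ by
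their estimators. The matrices $n\Delta_lX\Delta_lX^\top$ have bounded moments, and their
conditional means given $\F_{t_l}$ are $a(t_l,X_{t_l})+O(n^{-1/2})$. A window of $N$ steps
has length at most $1/N$. Burkholder's inequality therefore gives
$\|\w a_k-a(t,X_t)\|_\nu\le C_\nu N^{-1/2}$ for $k\ge N$ and $t\in[t_k,t_{k+1}]$. The first
$N$ steps have total length at most $1/N$, and $\|\w p_i-p_i\|_\nu\le C_\nu N^{-1/2}$. By
BDG, $\|\rho\|_\nu\le C_\nu N^{-1/2}$ for every $\nu$.

For a random variable $U$, put $\Psi(U)=\E[|L|\one_{|L|\le|U|}]$. Then
\[
\mathcal E_{\mathbf f}(\w g)=\E\big[|2\Phi(X)-1|\one_{\w g(X)\ne g^*(X)}\big]\le\Psi(\w L-L).
\]
Since $\Psi(U)\le\E|U|$, this proves (b) for $\kappa=0$. If $w_j>0$ and $\sum_jw_j=1$, a
union bound gives
\begin{equation}\label{eq:split}
\Psi\Big(\sum_jU_j\Big)\le\sum_j\Psi(U_j/w_j).
\end{equation}
The ratio $N^{-1/2}/\eps_N$ is a negative power of $N$. The moment bounds on $\rho$ thus
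give
\begin{equation}\label{eq:rho}
\Psi(3\rho)\le\eps_N\P(|L|\le\eps_N)+\E\big[3|\rho|\one_{3|\rho|>\eps_N}\big]
\le\eps_N\P(|L|\le\eps_N)+C\eps_N^2 .
\end{equation}
Below, $q'=q/(q-2)$ is the exponent conjugate to $q/2$.

\paragraph{Proof of (a).}
Put $\tau_j=2^j/n$ for $j\in\mathbb Z$, and let $j_0$ be the largest index with
$\tau_{j_0}\le1/4$. Consider the blocks $I_j=[\tau_{j-1},\tau_j]$ for $j\le j_0$, and
$I_{j_0+1}=[\tau_{j_0},1]$. Each block either lies in $[0,1/n]$ or has grid points as
endpoints. By the construction of $\w b_i$, the variable $Z(I_j)$ is a function of the
sample and of the test path on $I_j$.

Let $\mathcal I$ be the union of the blocks whose index has a given parity. Let
$\mathcal G$ be generated by $\mathcal Z^N$, $Y$ and $(X_t)_{t\in\mathcal I}$. Then
$Z(\mathcal I)$ is $\mathcal G$-measurable. For large $|\xi|$, there is a block
$[\tau,2\tau]$ of the other parity with $r_\xi\le\tau\le4r_\xi$.
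Proposition~\ref{prop:start} and Jensen's inequality bound the $L^1$ norm of
$\E[e^{\ii\xi L}\mid\mathcal G]$ by $C\exp(-c|\xi|^{1/(m+1)})$. This variable has modulus at
most $1$, so its $L^{q'}$ norm obeys a bound of the same form. Hence
\[
D=\int_\R\big|\E[e^{\ii\xi L}\mid\mathcal G]\big|\,d\xi\qquad\text{satisfies}\qquad\|D\|_{q'}\le C .
\]
By Fourier inversion, the conditional law of $L$ given $\mathcal G$ has a density bounded by
$D$. Therefore
\[
\Psi(3Z(\mathcal I))\le18\,\E[D\,Z(\mathcal I)^2]\le C\|Z(\mathcal I)\|_q^2\le C\eps_N^2 .
\]
Apply \eqref{eq:split} to $\rho$ and the two parities, with equal weights. Then
\eqref{eq:rho} and the boundedness of the density of $L$ give (a).

\paragraph{Proof of (b) for $\kappa\ge1$.}
Let $t=1-r^2$. We first show that
\begin{equation}\label{eq:v}
\P(|v_1|\le y\mid\F_t)\le C\,G_r\,(y/r)^\kappa\qquad\text{for }0<y\le r .
\end{equation}
Cover $\R^d$ by the balls of radius $r$ centred at $X_t+rk/\sqrt d$, $k\in\mathbb Z^d$. By
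\eqref{eq:heat} and Assumption~\ref{ass:end}, the ball with index $k$ contributes at most
$Ce^{-c|k|^2}(y/r)^\kappa$. As $\sigma\theta$ is Lipschitz, this ball contributes nothing
unless $|v_t|\le Cr(1+|k|)$, and in that case $1\le C(1+|k|)G_r$. Summing over $k$ proves
\eqref{eq:v}.

Let $\eps<r^2$. Splitting $\{|v_1|\le r\}$ at the dyadic levels between $\sqrt\eps$ and $r$,
we get from \eqref{eq:v}
\[
\E\Big[\frac{\eps\,\one_{|v_1|\le r}}{\eps+|v_1|^2}\Bigm|\F_t\Big]\le C\,G_r\,\omega_\kappa(\eps/r^2).
\]
On $\{|v_1|>r\}$ we have $\eps/|v_1|^2\le C\eps r^{-2}G_r(1+|v_1-v_t|/r)^{1/2}$.
Proposition~\ref{prop:end} now gives
\begin{equation}\label{eq:cm}
\P(|L|\le\eps\mid\F_{1-r^2})\le C\,G_r\,\omega_\kappa(\eps/r^2)\qquad\text{for all }\eps>0 .
\end{equation}
By monotonicity in $\eps$, this also holds for $\F_{1-r^2}$-measurable $\eps$.

Next, $G_r\le r^{1/4}+\one_{|v_t|\le\sqrt r}$. By \eqref{eq:v} at time $0$,
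\[
\P(|v_t|\le\sqrt r)\le\P(|v_1|\le2\sqrt r)+\P(|v_1-v_t|>\sqrt r)\le C\sqrt r .
\]
Since $G_r\le1$, we obtain $\|G_r\|_{q'}\le Cr^{3\gamma}$ with $\gamma=1/(12q')$.

For $r=2^{-j}$, $j\ge1$, put $U_r=Z([1-4r^2,1-r^2])/w_r$, where the weights $w_r=cr^\gamma$
have sum $2/3$. Then $U_r$ is $\F_{1-r^2}$-measurable, and
$\|U_r\|_q\le Cr^{1-\gamma}\eps_N$ by \eqref{eq:Z}. The function $\omega_\kappa$ is
nondecreasing and $\omega_\kappa(x)/x$ is nonincreasing. Hence
$\omega_\kappa(x)\le(1+x/\eps_N)\,\omega_\kappa(\eps_N)$. By \eqref{eq:cm} and H\"older's
inequality,
\[
\Psi(U_r)\le C\omega_\kappa(\eps_N)\,\E\Big[|U_r|+\frac{U_r^2G_r}{r^2\eps_N}\Big]
\le C\eps_N\,\omega_\kappa(\eps_N)\,(r^{1-\gamma}+r^\gamma).
\]
These bounds are summable over $r$. We conclude with \eqref{eq:split}, \eqref{eq:rho} and
the case $r=1$ of \eqref{eq:cm}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

As in Assouad's method, we put independent signs on local perturbations. A single test path
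meets many of them, so we work with the posterior law of its log-odds.

\paragraph{Construction of the hypotheses.}
Put $h=h_N$ and $\delta=\eta\,\eps_N$, where the constant $\eta\in(0,1)$ is chosen below.
Let $s_l=1/3+lh^2$. Divide each slab $[s_l,s_{l+1})\times\R^d$ with $l\ge0$ and
$s_{l+1}\le2/3$ into cells whose spatial sections are cubes of side $h$. Fix a nonzero
smooth function with values in $[0,1]$ and compact support in $(0,1)^{d+1}$. Let $\phi_j$ be
its rescaled copy on cell $j$, multiplied by $e_1$. For independent uniform signs
$\zeta_j$, put
\[
b_1^\zeta=b_1+\delta\sum_j\zeta_j\phi_j .
\]
By parabolic scaling, the perturbation lies in $\Sigma(\beta,C\eta)$. For small $\eta$, all
these models belong to $\mathbf V_N(\mathbf f)$. Define the path functionals
\[
S_j=\int_0^1a^{-1}\phi_j\cdot(dX-b_1\,dt),\qquad V_j=\int_0^1|\sigma^{-1}\phi_j|^2dt .
\]
Only finitely many of them are nonzero on a given path, and $V=\sum_jV_j\le R^2$. Since the
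supports are disjoint, the log-odds in the model $\zeta$ are
\begin{equation}\label{eq:Lz}
L^\zeta=L+\delta\sum_j\zeta_jS_j-\tfrac12\delta^2V .
\end{equation}

\paragraph{The posterior law of the signs.}
Let $\Sigma_j$ be the sum of $S_j$ over the training paths with label $1$. The likelihood
of the continuously observed sample is proportional to
$\exp(\delta\sum_j\zeta_j\Sigma_j)$. So the signs are independent under the posterior, with
means $\bar\zeta_j=\tanh(\delta\Sigma_j)$.

For a path with drift $b_1^\zeta$, the variable $S_j-\delta\zeta_jV_j$ is centred with
variance $\E V_j$. By \eqref{eq:heat}, $\E V_j\le Ch^{d+2}$. Since
$\delta^2Nh^{d+2}=\eta^2$,
\[
\E\bar\zeta_j^2\le\delta\,\E|\Sigma_j|\le C\delta(Nh^{d+2})^{1/2}+C\delta^2Nh^{d+2}\le C_1\eta .
\]

Fix a finitely supported unit vector $(u_j)$ and put $Q=\sum_ju_j\zeta_j$. Let $\bar Q$ be
its posterior mean. Its posterior variance is $1-D$, where $D=\sum_ju_j^2\bar\zeta_j^2$.
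The law of total variance gives $\E\bar Q^2=\E D\le C_1\eta$. So the event
$\{\bar Q^2+D\le4C_1\eta\}$ has probability at least $1/2$.

Assume $4C_1\eta\le1/2$. On this event, $Q-\bar Q$ has posterior mean $0$, variance at least
$1/2$ and fourth moment at most $7$. By H\"older's inequality its first absolute moment is
bounded below. Its positive and negative parts have equal means, so the Paley--Zygmund
inequality gives an absolute constant $c_1>0$ with
$\P(\pm(Q-\bar Q)\ge2c_1\mid\mathcal Z^N)\ge c_1$. Choose $\eta$ so that also
$4C_1\eta\le c_1^2$. Then, with probability at least $1/2$,
\begin{equation}\label{eq:two}
\P(Q\ge c_1\mid\mathcal Z^N)\ge c_1\qquad\text{and}\qquad\P(Q\le-c_1\mid\mathcal Z^N)\ge c_1 .
\end{equation}

\paragraph{The test path.}
Let $j(l)$ be the cell that contains $(s_l,X_{s_l})$. Under $\P_1$ for the model
$\mathbf f$, the bounds \eqref{eq:heat} and BDG give
\[
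\E_1[S_{j(l)}^2\mid\F_{s_l}]\ge ch^2,\qquad\E_1[S_{j(l)}^4\mid\F_{s_l}]\le Ch^4 .
\]
So $S_{j(l)}^2\ge ch^2$ with conditional probability at least $c$. The number of slabs is
of order $h^{-2}$. Put $|S|^2=\sum_jS_j^2$. Azuma's inequality gives a constant
$c_2\in(0,1)$ such that
\begin{equation}\label{eq:S}
\P_1(|S|<c_2)\le\exp(-ch^{-2}).
\end{equation}

\paragraph{Conclusion.}
In the model $\zeta$, the excess risk of any classifier $\w g$ equals
\[
p_0\,\E_0\big[(e^{L^\zeta}-1)_+\one_{\w g(X)=0}+(e^{L^\zeta}-1)_-\one_{\w g(X)=1}\big].
\]
The law of the test path in this formula does not depend on $\zeta$. Fix a test path with
$|S|\ge c_2$ and $|L|\le c_1c_2\delta/4$, and apply \eqref{eq:two} with $u=S/|S|$. For large
$N$ we have $\delta^2V/2\le c_1c_2\delta/4$. By \eqref{eq:Lz}, with probability at least
$1/2$ over the sample, both events $\{\pm L^\zeta\ge c_1c_2\delta/2\}$ have posterior
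probability at least $c_1$. Either decision then has posterior loss at least $c\delta$. So
the excess risk, averaged over $\zeta$, is at least
\[
c\,\delta\,\P_0\big(|L|\le c_1c_2\delta/4,\ |S|\ge c_2\big).
\]
On $\{|L|\le1\}$, the laws of $X$ under $\P_0$, $\P_1$ and $\P$ are comparable up to
constants. Together with \eqref{eq:S}, this proves the theorem. \qed

\subsection{Proofs of Theorems~\ref{thm:start} and \ref{thm:end}}

The upper bounds follow from Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, it remains
to find in each class one model with a large enough value of $\P(|L|\le\eps)$. All models
below have $p_0=p_1=1/2$, and their coefficients are bounded with bounded derivatives of all
orders. They satisfy the hypothesis of Theorem~\ref{thm:lower} once $R$ is large.

For a smooth function $\ell$, put
\[
\mathcal N_{b,a}\ell=\partial_t\ell+b\cdot\nabla\ell+\tfrac12\tr(a\nabla^2\ell)+\tfrac12\nabla\ell\cdot a\nabla\ell
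=e^{-\ell}\big(\partial_t+b\cdot\nabla+\tfrac12\tr(a\nabla^2)\big)e^\ell .
\]
By It\^o's formula and \eqref{eq:L},
\begin{equation}\label{eq:doob}
dL_t=d\ell(t,X_t)\qquad\text{wherever }b_1=b_0+a\nabla\ell\text{ and }\mathcal N_{b_0,a}\ell=0 .
\end{equation}

\subsubsection*{Terminal conditions}

Let $f:\R^d\to[-1,1]$ be odd, with bounded derivatives of all orders, and put
\[
\ell_f(t,x)=\log\big(1+\tfrac12\E f(x+W_{1-t})\big).
\]
Then $\mathcal N_{0,I}\ell_f=0$ and $\ell_f(0,0)=0$. Take $b_0=0$, $\sigma=I$ and
$b_1=\nabla\ell_f$. By \eqref{eq:doob}, $L=\log(1+f(X_1)/2)$, so $|L|\le|f(X_1)|$. Also
$|b_1(1,x)|\ge|\nabla f(x)|/3$, and the density of $X_1$ is bounded below on compact sets.

\begin{itemize}
\item For $\kappa=0$, take $f(x)=f_0(x_1)$. Here $f_0$ is smooth, odd and nondecreasing, and
equals $0$ on $[-1,1]$ and $1$ on $[2,\infty)$. Then $\P(L=0)>0$, although
$\partial_1\ell_f>0$ everywhere for $t<1$.

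\item For $\kappa=1$, take $f(x)=\sin x_1\cos^2x_1=(\sin x_1+\sin3x_1)/4$. Its derivative
$\cos x_1(1-3\sin^2x_1)$ has only simple zeros, so Assumption~\ref{ass:end} holds. The
double zero of $f$ at $x_1=\pi/2$ gives $\P(|L|\le\eps)\ge c\sqrt\eps$ for small $\eps$.

\item For $\kappa=2\le d$, take $f(x)=\sin x_1\cos x_2$. Its critical points in the plane
are nondegenerate, so Assumption~\ref{ass:end} holds. Since $|f(x)|\le|x_1||x_2-\pi/2|$, we
have $\P(|L|\le\eps)\ge c\,\eps\log(1/\eps)$ for small $\eps$.

\item For $\kappa=3$, take instead $b_1=e_1$. Then $L=e_1\cdot X_1-1/2$, and
$\P(|L|\le\eps)\ge c\,\eps$ for small $\eps$.
\end{itemize}
In the first three cases, $e_1\cdot b_1(0,0)=\frac12\E\,\partial_1f(W_1)>0$. So
$b_1(0,0)\ne0$ in all four cases. This proves Theorem~\ref{thm:end}.

\subsubsection*{Jets with $dA_J\ne0$}

Using cutoff functions, choose coefficients with jet $J$ such that
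$(b_0,b_1,\sigma)=(0,e_1,I)$ for $t\ge1/2$. Given $\F_{1/2}$, the variable $L$ is Gaussian
with variance $1/2$. Hence $\P(|L|\le\eps)\ge c\,\eps$ for $\eps\le1$.

\subsubsection*{Jets with $dA_J=0$}

We construct a model with jet $J$ and $\P(L=0)>0$. Put $\bar a=\bar\sigma^2$.

\paragraph{An exact solution near the origin.}
Write $A_J=d\ell_0$, where $\ell_0$ is a polynomial with $\ell_0(0)=0$. By \eqref{eq:A},
the polynomial $\bar b_0+\bar a\nabla\ell_0-\bar b_1$ has only terms of weight at least
$m+1$, and $\mathcal N_{\bar b_0,\bar a}\ell_0$ has only terms of weight at least $m$.
Consider the linear equation
\[
\big(\partial_t+\bar b_0\cdot\nabla+\tfrac12\tr(\bar a\nabla^2)\big)H=0 .
\]
The hyperplane $\{x_1=0\}$ is noncharacteristic at the origin, since $\bar a_{11}(0)>0$.
The Cauchy--Kovalevskaya theorem gives an analytic solution $H$ near the origin that has the
same Cauchy data as $e^{\ell_0}$ on this hyperplane.

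Suppose that the lowest nonzero homogeneous part $P$ of $H-e^{\ell_0}$ has weight at most
$m+1$. Then $(\partial_t+\frac12\tr(\bar a(0)\nabla^2))P=0$, and $x_1^2$ divides $P$.
Looking at the lowest power of $x_1$ in $P$ gives a contradiction. Thus $\ell=\log H$ agrees
with $\ell_0$ up to weight $m+1$. It follows that $\mathcal N_{\bar b_0,\bar a}\ell=0$ near
the origin, and that $\bar b_0+\bar a\nabla\ell$ has Taylor polynomial $\bar b_1$.

Choose $\varrho\le1/3$ so that $\ell$ is defined and $\bar\sigma$ is positive definite on a
neighbourhood of $[0,\varrho]\times\{|x|\le3\varrho\}$.

\paragraph{Continuation to the final time.}
If $\nabla\ell$ vanishes identically, then $\bar b_0=\bar b_1$. We can take $b_0=b_1$, which
gives $L=0$. Otherwise there are a unit vector $e$, times $0<t'<t''<\varrho$ and a closed
ball $B\subset\{|x|<\varrho\}$ such that $e\cdot\nabla\ell>0$ on $[t',t'']\times B$.

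Let $f(x)=f_0(e\cdot x)$. Then $e\cdot\nabla\ell_f>0$ for $t<1$, and $\ell_f(1,x)=0$ for
$|x|\le1$. Let $\chi(t)$ increase smoothly from $0$ to $1$ within a compact subinterval of
$(t',t'')$. Let $\psi(x)$ be smooth, supported in the interior of $B$, and equal to $1$ on
an open ball $B'$. On $[0,1]\times\{|x|\le3\varrho\}$, define
\[
\ell^*=(1-\chi)\ell+\chi\ell_f,\qquad\sigma=(1-\chi)\bar\sigma+\chi I,\qquad a=\sigma^2,\qquad b^\circ=(1-\chi)\bar b_0,
\]
\[
b_0=b^\circ-\frac{\psi\,\mathcal N_{b^\circ,a}\ell^*}{e\cdot\nabla\ell^*}\,e,\qquad
b_1=b_0+a\nabla\ell^* .
\]
The numerator vanishes outside a compact subset of $(t',t'')\times B$, and the denominator
is positive on that subset. The fraction, extended by zero, is therefore smooth. Between
the radii $2\varrho$ and $3\varrho$, interpolate smoothly to $(b_0,b_1,\sigma)=(0,0,I)$.

This model has jet $J$. For $|x|\le2\varrho$ we have
$\mathcal N_{b_0,a}\ell^*=(1-\psi)\mathcal N_{b^\circ,a}\ell^*$, which vanishes if
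$t\notin[t',t'']$ or $x\in B'$. Consider the paths that stay in $\{|x|<2\varrho\}$ and lie
in $B'$ during $[t',t'']$. They form a nonempty open set, which has positive probability
because a uniformly elliptic diffusion has full support \cite{SV}. On this set,
\eqref{eq:doob} gives $L=\ell^*(1,X_1)-\ell^*(0,0)=0$. This proves
Theorem~\ref{thm:start}. \qed

\begin{thebibliography}{99}\small
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers.
\emph{Ann. Statist.} 35 (2007), 608--633.
\bibitem{BC} V. Bally and L. Caramellino. Regularity of Wiener functionals under a
H\"ormander type condition of order one. arXiv:1307.3942.
\bibitem{Ca} B. Cadre. Supervised classification of diffusion paths.
\emph{Math. Methods Statist.} 22 (2013), 213--225.
\bibitem{Cl} J. M. C. Clark. A local characterization of reciprocal diffusions. In
\emph{Applied Stochastic Analysis}, Gordon and Breach, 1991.
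\bibitem{DR} A. Debussche and M. Romito. Existence of densities for the 3D Navier--Stokes
equations driven by Gaussian noise. \emph{Probab. Theory Related Fields} 158 (2014), 575--596.
\bibitem{DDET} C. Denis, C. Dion-Blanc, E. Ella-Mintsa and V. C. Tran. Nonparametric plug-in
classifier for multiclass classification of SDE paths. \emph{Scand. J. Stat.} 51 (2024),
1103--1160.
\bibitem{DDM} C. Denis, C. Dion-Blanc and M. Martinez. Consistent procedures for multiclass
classification of discrete diffusion paths. \emph{Scand. J. Stat.} 47 (2020), 516--554.
\bibitem{DE} C. Denis and E.-M. Ella-Mintsa. Empirical risk minimization algorithm for
multiclass classification of S.D.E. paths. arXiv:2503.14045.
\bibitem{DS} D. Dolgopyat and O. Sarig. \emph{Local Limit Theorems for Inhomogeneous Markov
Chains}. Lecture Notes in Mathematics 2331, Springer, 2023.
\bibitem{EM1} E.-M. Ella-Mintsa. Minimax convergence rates of a binary classification
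procedure for time-homogeneous SDE paths. \emph{Metrika} (2026). arXiv:2501.15926.
\bibitem{EM2} E.-M. Ella-Mintsa. Minimax convergence rates of a binary plug-in type
classification procedure for time-homogeneous SDE paths under low-noise conditions.
arXiv:2603.00827.
\bibitem{FP} N. Fournier and J. Printems. Absolute continuity for some one-dimensional
processes. \emph{Bernoulli} 16 (2010), 343--360.
\bibitem{GGM} S. Gadat, S. Gerchinovitz and C. Marteau. Optimal functional supervised
classification with separation condition. \emph{Bernoulli} 26 (2020), 1797--1831.
\bibitem{GW} X. Geng and S. Wang. Non-degeneracy of stochastic line integrals.
arXiv:2202.02858.
\bibitem{MT} E. Mammen and A. B. Tsybakov. Smooth discrimination analysis.
\emph{Ann. Statist.} 27 (1999), 1808--1829.
\bibitem{MR} S. Meng and M. Rei\ss. Fast rates for the classification of Ornstein--Uhlenbeck
paths. arXiv:2610.39726.
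\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non
degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}
272 (2021), 330--369.
\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{Ro} M. Romito. A simple method for the existence of a density for stochastic
evolutions with rough coefficients. arXiv:1707.05042.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with
applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp.} III (1972),
333--359.
\bibitem{ZFL} Y. Zhao, J. Fan and Y. Liu. Plug-in classification of drift functions in
diffusion processes using neural networks. arXiv:2602.02791.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:start}}

In the finite-dimensional space of polynomial one-forms of weight at most $m+1$, fix a
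linear complement of the closed forms. Let $\mathcal K$ be the set of forms $A$ in this
complement with $|dA|=1$. It is compact. For $A=\alpha_0\,dt+\sum_j\alpha_j\,dx_j$ and a
continuous semimartingale $y$, write
\[
\Pi_u(y)=\int_0^u\alpha_0(t,y_t)\,dt+\sum_j\int_0^u\alpha_j(t,y_t)\circ dy^j_t .
\]

\begin{lemme}\label{lm:bm}
There is $c_0>0$ with the following property. Let $A\in\mathcal K$, and let $B=\sigma_0W$,
where $\sigma_0$ is a constant symmetric matrix with eigenvalues in $[1/R,R]$. Then
$|\E[e^{\ii\Pi_u(B)}f(B_u)]|\le1-4c_0$ for all $u\in[1/2,1]$ and all measurable complex $f$
with $|f|\le1$.
\end{lemme}

\begin{proof}
By the Markov property we may take $u=1/2$. The supremum over $f$ is then
$\E|\E[e^{\ii\Pi_{1/2}(B)}\mid W_{1/2}]|$. This is continuous in $(A,\sigma_0)$. By
compactness, it suffices to show that it never equals $1$.

If it equals $1$, then $e^{\ii\Pi_{1/2}(B)}$ is almost surely a function of $B_{1/2}$. Let
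$g\in C_c^\infty((0,1/2),\R^d)$. By the Cameron--Martin theorem, almost surely
$\Pi_{1/2}(B+wg)-\Pi_{1/2}(B)\in2\pi\mathbb Z$ for all rational $w$. This expression is a
polynomial in $w$ that vanishes at $0$, so it vanishes identically. After an integration by
parts, its linear coefficient is $\sum_k\int g_k\,dM^k$, where
\[
dM^k=\sum_j(\partial_k\alpha_j-\partial_j\alpha_k)(t,B_t)\circ dB^j_t
+(\partial_k\alpha_0-\partial_t\alpha_k)(t,B_t)\,dt .
\]
Let $g$ run through a countable dense family. It follows that each $M^k$ is constant on
$[0,1/2]$. Its quadratic variation vanishes and $B_t$ has a positive density, so
$\partial_k\alpha_j=\partial_j\alpha_k$. Then also
$\partial_k\alpha_0=\partial_t\alpha_k$. Thus $dA=0$, which contradicts $|dA|=1$.
\end{proof}

\begin{lemme}\label{lm:step}
Grant Assumptions~\ref{ass:reg} and \ref{ass:start}. There are $r_0,C>0$, depending also on
$\lambda$, with the following property. Let $|\xi|\ge C$, $\|(s,x)\|\le r_0$ and
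$s+r_\xi^2\le s'\le1$. Then, for all measurable $f$ with $|f|\le1$,
\[
\big|\E_i[e^{\ii\xi(L_{s'}-L_s)}f(X_{s'})\mid X_s=x]\big|\le1-c_0 .
\]
\end{lemme}

\begin{proof}
Put $z=(s,x)$. The Taylor coefficients are uniformly continuous, so $|dA_z|\ge\lambda/2$
if $r_0$ is small.

\emph{Choice of the scale.} Let $A_z^r$ be the pullback of $A_z$ under
$(u,y)\mapsto(r^2u,ry)$. This multiplies each term of weight $w$ by $r^w$. So
$|\xi\,dA_z^r|$ tends to $0$ with $r$ and is at least $1$ at $r=r_\xi\le1$. Choose
$r\le r_\xi$ at which it equals $1$. Then $\xi A_z^r=A+d\ell$, with $A\in\mathcal K$ and
$\ell$ a polynomial. By the Markov property we may assume $s'=s+r^2$.

\emph{Expansion of the phase.} Put $y_u=(X_{s+r^2u}-x)/r$. In the stochastic integral of
\eqref{eq:L}, replace $\theta$ by its Taylor polynomial at $z$. The error in $L^1$ is
$O(r^{\beta+1})$. Convert the integral to Stratonovich form, and replace the resulting $dt$
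integrand by its expansion in \eqref{eq:A}. The further error is
$O(r^{m+2})=O(r^{\beta+1})$. Since $|\xi|r^{m+1}\le2/\lambda$,
\[
\big\|\xi(L_{s'}-L_s)-\Pi_1(y)-\ell(1,y_1)+\ell(0,0)\big\|_1\le Cr^{\beta-m}.
\]
The terms in $\ell$ depend only on the endpoint and can be absorbed in $f$. It remains to
bound $|\E[e^{\ii\Pi_1(y)}f(y_1)]|$ for $|f|\le1$.

\emph{Comparison with Brownian motion.} Put $B_u=\sigma(z)(W_{s+r^2u}-W_s)/r$. The drift of
$y$ is $O(r)$, and its diffusion coefficient differs from $\sigma(z)$ by $O(r)$ in every
$L^\nu$. Writing the integrals in It\^o form, we get, uniformly in $A\in\mathcal K$, $u\le1$
and $\eta\le1/2$,
\[
\|y_u-B_u\|_1+\|\Pi_u(y)-\Pi_u(B)\|_1\le Cr,\qquad\|\Pi_1(y)-\Pi_{1-\eta}(y)\|_1\le C\sqrt\eta .
\]
By \eqref{eq:heat}, the function $f_\eta(\cdot)=\E[f(y_1)\mid y_{1-\eta}=\cdot\,]$ is
$C\eta^{-1/2}$-Lipschitz, and $|f_\eta|\le1$. Therefore
\[
\big|\E[e^{\ii\Pi_1(y)}f(y_1)]\big|\le
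\big|\E[e^{\ii\Pi_{1-\eta}(B)}f_\eta(B_{1-\eta})]\big|+C\sqrt\eta+Cr/\sqrt\eta .
\]
The first term is at most $1-4c_0$ by Lemma~\ref{lm:bm}. Choose $\eta$ so that
$C\sqrt\eta\le c_0$. For large $|\xi|$, each of the errors $Cr/\sqrt\eta$ and
$Cr^{\beta-m}$ is also at most $c_0$.
\end{proof}

We now prove the proposition. Let $K$ be the integer part of $1/r_\xi$. Cut $[\tau,2\tau]$
into $K$ equal steps $[s_k,s_{k+1}]$. Each has length at least $r_\xi^2$. Put
\[
\varphi_k=\big|\E[e^{\ii\xi(L_{s_{k+1}}-L_{s_k})}\mid Y,X_{s_k},X_{s_{k+1}}]\big| .
\]
Condition on $Y$, on the path outside $(\tau,2\tau)$ and on all the $X_{s_k}$. By the Markov
property, the $K$ pieces of path are then independent bridges. So the quantity in the
proposition is at most $\E\prod_k\varphi_k$.

Apply Lemma~\ref{lm:step}, with $f$ the conjugate phase of the conditional expectation that
defines $\varphi_k$. It gives $\E[\varphi_k\mid\F_{s_k}]\le1-c_0$ on
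$\{\|(s_k,X_{s_k})\|\le r_0\}$. For large $|\xi|$ we have $\sqrt{2\tau}\le r_0/2$.
Successive conditioning then yields
\[
\E\prod_k\varphi_k\le(1-c_0)^K+\P\Big(\sup_{t\le8r_\xi}|X_t|>r_0/2\Big)\le Ce^{-c/r_\xi}.
\]
This is the stated bound. The claim on the density follows by Fourier inversion. \qed

\subsection{Proof of Proposition~\ref{prop:end}}

\paragraph{Freezing the volatility.}
For $s<1$, put $L^{(s)}=L_s+v_s\cdot(W_1-W_s)$. By BDG,
\begin{equation}\label{eq:freeze}
\E[|L_1-L^{(s)}|^6\mid\F_s]^{1/6}\le C(1-s).
\end{equation}
Fix $z\in\R$ and $\eta\in(0,1]$, and put
\[
s=1-\eta,\qquad U=\frac{|v_s|}{\sqrt\eta},\qquad\Lambda=\frac{L_1-z}\eta,\qquad\Lambda^0=\frac{L^{(s)}-z}\eta .
\]
Given $\F_s$, the variable $\Lambda^0$ is Gaussian with variance $U^2$. So
$\E[(1+|\Lambda^0|)^{-2}\mid\F_s]\le C/(1+U)$. Also
$(1+|\Lambda|)^{-1}\le(1+|\Lambda-\Lambda^0|)(1+|\Lambda^0|)^{-1}$. By \eqref{eq:freeze} and
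H\"older's inequality with exponents $3,6,2$, every random variable $V\ge0$ satisfies
\begin{equation}\label{eq:first}
\E\Big[\frac V{1+|\Lambda|}\Bigm|\F_s\Big]\le C(1+U)^{-1/2}\,\E[V^3\mid\F_s]^{1/3}.
\end{equation}

\paragraph{Cancellation at one scale.}
Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. Put
$\varphi_\eta=\eta^{-1}\varphi(\cdot/\eta)$ and $\chi=\varphi_1-\varphi_2$. The Fourier
transform of $\chi$ vanishes on $[-1/2,1/2]$. We claim that
\begin{equation}\label{eq:cancel}
\big|\E[\chi(\Lambda)\mid\F_s]\big|\le C(1+U)^{-9/4}\le C\,\E\big[(1+|v_1|/\sqrt\eta)^{-9/4}\bigm|\F_s\big].
\end{equation}
The second inequality follows from Jensen's inequality, since
$\E[|v_1|\mid\F_s]\le|v_s|+K\sqrt\eta$.

For the first, we may assume $U\ge1$. Freeze the volatility again at the
$\F_s$-measurable time $s'=1-\eta U^{-7/4}$, and put $\Lambda'=(L^{(s')}-z)/\eta$. As
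$\chi$ is a Schwartz function,
\[
|\chi(\Lambda)-\chi(\Lambda')|\le\frac{CV}{1+|\Lambda|},\qquad V=|\Lambda-\Lambda'|\,(1+|\Lambda-\Lambda'|).
\]
By \eqref{eq:freeze} at time $s'$, $\E[V^3\mid\F_s]^{1/3}\le CU^{-7/4}$. By
\eqref{eq:first}, replacing $\Lambda$ by $\Lambda'$ therefore costs at most $CU^{-9/4}$.

The event $\{|v_{s'}|<|v_s|/2\}$ has conditional probability at most $CU^{-6}$. Off this
event, $\Lambda'$ is Gaussian given $\F_{s'}$, with variance at least $U^{1/4}/4$. Fourier
inversion then gives $|\E[\chi(\Lambda')\mid\F_{s'}]|\le C\exp(-U^{1/4}/32)$. This proves
\eqref{eq:cancel}.

\paragraph{Summation over scales.}
Suppose first that $\eps=2^{-k}r^2$ with an integer $k\ge0$, and put $\eta_j=2^j\eps$. Then
\[
\varphi_\eps=\varphi_{r^2}+\sum_{j=0}^{k-1}\eta_j^{-1}\chi(\cdot/\eta_j).
\]
Because $9/4>2$, two geometric series give, for all $y\ge0$,
\[
\sum_{j\ge0}\eta_j^{-1}(1+y/\sqrt{\eta_j})^{-9/4}\le\frac C{\eps+y^2}.
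\]
Apply \eqref{eq:first}, with $V=1$ and $\eta=r^2$, to the first term of the decomposition.
Apply \eqref{eq:cancel} to the others. Uniformly in $z$,
\begin{equation}\label{eq:sum}
\big|\E[\varphi_\eps(L_1-z)\mid\F_t]\big|\le\frac{CG_r}{r^2}
+C\,\one_{k\ge1}\,\E\Big[\frac1{\eps+|v_1|^2}\Bigm|\F_t\Big].
\end{equation}

The function $\psi(x)=8\sin^2(x/2)/x^2$ is integrable and dominates $\one_{[-1,1]}$. Its
Fourier transform is supported in $[-1,1]$, so
$\psi(\cdot/\eps)=\psi(\cdot/\eps)*\varphi_\eps$. Hence $\P(|L_1-z|\le\eps\mid\F_t)$ is at
most $\eps\int\psi$ times the right-hand side of \eqref{eq:sum}. This proves the
proposition for $\eps=2^{-k}r^2$.

Other values $\eps<r^2$ follow by rounding up to a number of this form. For $\eps\ge r^2$,
cover $[z-\eps,z+\eps]$ by at most $2\eps/r^2$ intervals of half-length $r^2$ and use the
case $k=0$. \qed

\end{document}
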